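# Computable linearization errors and confidence intervals for strongly monotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

The solution of a variational inequality over a polyhedron has a discontinuous derivative with respect to the data, so normal approximations to the sample solution can fail. We show that the size of this failure can be bounded from the sample. Consider an affine strongly monotone problem with a known matrix and additive Gaussian noise of level $\sigma$, and linearize it on a face chosen independently of the noise. For $u\ge1$, with probability at least $1-e^{-u^2/2}$, the linearization error is at most $\sigma u$ plus a Hilbert–Schmidt distance between the derivative used and the derivative at the sample solution. In particular, it is at most $\sigma(\sqrt k+u)$, where $k$ counts the constraints on which the two active sets disagree. This holds for every polyhedron, dimension and true solution.

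A companion result uses two half-samples, needs only second moments, and bounds the error in a single component. We apply it to smooth nonlinear problems with a positive definite Jacobian. Under moment bounds, and given a pilot estimate slightly more accurate than $N^{-1/4}$, it yields confidence intervals that are asymptotically valid uniformly over all polyhedra, with the dimension allowed to grow. At a fixed problem where the component is differentiable, they have the length of the delta-method interval, even if strict complementarity fails.

*Key words:* stochastic variational inequalities; confidence regions; normal manifold; delta method; uniform inference

*MSC2020 Subject Classification:* Primary: 90C33; Secondary: 90C15, 62F25, 60E15

## 1. Introduction.

This paper concerns inference for the solution of a stochastic variational inequality (SVI) whose active constraints cannot be identified from the sample. Let $S=\{x\in\mathbb R^n\mid Ax\le b\}$ be a nonempty polyhedron with normal cones $N_S(x)$, and let $f_0(x)=E[F(x,\xi)]$ for a random vector $\xi$. The true solution $x_0$ satisfies

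$$0\in f_0(x_0)+N_S(x_0).\tag{1}$$

The sample average approximation (SAA) replaces $f_0$ by the average $f_N$ of $N$ independent copies of $F(\cdot,\xi)$.

To first order, the SAA solution is a piecewise linear function of the sampling error. The pieces correspond to cells of the normal manifold of $S$ [19], and the derivative jumps between cells. Lu and Budhiraja [14] estimate the piecewise linear structure by averaging over cells near the SAA solution, and obtain asymptotically exact regions for $z_0=x_0-f_0(x_0)$. Lu [13] showed that the derivative at the SAA solution also gives exact regions. Lamm, Lu and Budhiraja [11] and Lu and Liu [15] constructed asymptotically exact intervals for individual components.

These limit theorems fix the problem and let $N\to\infty$. They do not cover solutions within sampling error of a cell boundary, or dimensions that grow with $N$. Other approaches use error bounds [12], which bring in constants depending on the problem, or invert tests of moment inequalities in fixed dimension [8, 9].

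We ask how large the error of the delta method is when it uses a derivative $B$ that may be wrong. For an affine strongly monotone problem with Gaussian sampling error $Z$, let $J$ be the derivative at the SAA solution $x_N$. Theorem 3.1 shows that, in the norms natural to the problem,

$$\|x_N-x_0-BZ\|\le\|J-B\|_{\rm HS}+\sigma u\quad\text{with probability at least }1-e^{-u^2/2}.\tag{2}$$

Here $u\ge1$, and $B$ is the derivative on any face selected independently of $Z$. The path from the true data to the sample data may cross arbitrarily many cells, yet only the derivative at its observed end appears in (2). No constraint qualification is needed, and the constants do not depend on $S$ or $n$. At the vertex of a cone, the observed distance has exactly the same mean square as the error that it bounds.

Theorem 3.2 removes the normality assumption by comparing two half-samples, and gives a refined bound for a single component. Theorem 3.3 turns that bound into uniformly valid confidence intervals for nonlinear SVIs. They are computed by solving a small number of affine problems, with no enumeration of cells.

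The closest earlier results concern constrained least squares and correspond to $B=0$. Meyer and Woodroofe [16] bound the risk by the expected divergence of the estimator. Bellec [2] builds confidence balls for monotone and convex regression from the number of fitted pieces, with logarithmic losses. Bellec and Zhang [3] compute the variance of the statistic in Stein's identity [21]. Bounds on the total error say little about one component in high dimension, which is why we subtract $BZ$.

Our proofs use three known ideas. The first is that principal pivoting [5] and partial inversion [20] preserve monotonicity. The second is nonlinear change of variables in a Gaussian measure [18]. The third is the use of sample splitting to make cross terms one-dimensional [10].

Strong monotonicity is more restrictive than the homeomorphism condition of [14]. Also, when the component of interest is not differentiable, our intervals are valid but need not be exact.

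Section 2 develops the deterministic facts, and Section 3 states the main results. Sections 4 and 5 contain the proofs. Section 6 treats complementarity problems, and the appendix constructs a pilot estimate.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\Pi_S$ for the Euclidean projector. For a convex set $G$, $\operatorname{ri}G$ is its relative interior and $\operatorname{par}G$ is the subspace parallel to its affine hull.

## 2. Preliminaries.

### 2.1 The solution map of an affine problem.

Let $L$ be an $n\times n$ matrix whose symmetric part $H=(L+L^T)/2$ is positive definite. Put

$$\|x\|_H=(x^THx)^{1/2},\qquad\|y\|_*=(y^TH^{-1}y)^{1/2}.$$

For each $y\in\mathbb R^n$, the problem $y\in Lx+N_S(x)$ has a unique solution $x(y)$ [7, Theorem 2.3.3]. Let $v(y)=y-Lx(y)$. Monotonicity of $N_S$ gives

$$g(y,y'):=\langle x(y)-x(y'),\,v(y)-v(y')\rangle\ge0,$$

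and hence $\|x(y)-x(y')\|_H\le\|y-y'\|_*$.

Let $G$ be a nonempty face of $S$. The normal cone is constant on $\operatorname{ri}G$. We denote it by $N_G$; it is orthogonal to $\operatorname{par}G$. The closed sets $G+N_G$ are the $n$-cells of the normal manifold. The sets

$$C_G=\{y\mid x(y)\in\operatorname{ri}G\}=L(\operatorname{ri}G)+N_G$$

form a finite partition of $\mathbb R^n$ into convex sets.

For any $y$, let $x_G(y)$ be the unique point $x$ in the affine hull of $G$ such that $y-Lx\perp\operatorname{par}G$. Then $x(y)=x_G(y)$ on $C_G$. The map $x_G$ is affine, with derivative

$$J_G=V(V^TLV)^{-1}V^T,$$

where the columns of $V$ form a basis of $\operatorname{par}G$. For a vertex, $J_G=0$. Multiplication gives $J_G^TLJ_G=J_GLJ_G^T=J_G^T$, so

$$2J_G^THJ_G=2J_GHJ_G^T=J_G+J_G^T.\tag{3}$$

Define $J(y)=J_G$ for $y\in C_G$. Boundaries of convex sets are null, so $J(y)$ is the derivative of $x(\cdot)$ almost everywhere. A line meets each $C_G$ in an interval, so $s\mapsto x(y+sw)$ has derivative $J(y+sw)w$ at all but finitely many $s$.

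### 2.2 Subtracting an affine piece.

Fix a nonempty face $G_0$, called the *reference face*, and define

$$B=J_{G_0},\qquad e(y)=x(y)-x_{G_0}(y),\qquad R=I-2HB.$$

Let $k(y)$ be the number of constraints that are active at $x(y)$ or on $\operatorname{ri}G_0$, but not both. The next lemma shows that the remainder $e$ retains the monotonicity of the solution map, up to the isometry $R$.

**Lemma 2.1**

(a) *$R^{-1}=I-2HB^T$, $RHR^T=H$, and $\|Rw\|_*=\|w\|_*$ for all $w$.*

(b) *For all $y,y'$,*
$$\langle e(y)-e(y'),R(y-y')\rangle=\|e(y)-e(y')\|_H^2+g(y,y').\tag{4}$$
*In particular, $\|e(y)-e(y')\|_H\le\|y-y'\|_*$.*

(c) *The matrix $D=J(y)-B$ has rank at most $k(y)$, and for all $w$,*
$$\langle Dw,Rw\rangle=\|Dw\|_H^2,\qquad\langle w,DR^{-1}w\rangle=\|D^Tw\|_H^2.\tag{5}$$

**Proof.** By (3),
$$R(I-2HB^T)=I-2H(B+B^T-2BHB^T)=I.$$
It follows that $HR^T=R^{-1}H$. This gives $RHR^T=H$ and $R^TH^{-1}R=H^{-1}$, proving (a).

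Since $\langle Bw,w\rangle=\|Bw\|_H^2$, all vectors $w,\delta$ satisfy
$$\langle Bw+\delta,w\rangle-\|Bw+\delta\|_H^2=\langle\delta,Rw\rangle-\|\delta\|_H^2.$$
For $w=y-y'$ and $\delta=e(y)-e(y')$, the left side is $g(y,y')$. This proves (4), and the Lipschitz bound follows by the Cauchy–Schwarz inequality.

For $\delta=Dw$, the left side vanishes by (3), which gives the first identity in (5). The transposes of $J(y)$ and $B$ also satisfy (3), and transposing $B$ replaces $R$ by $R^{-1}$. This gives the second identity.

For a subspace $W$, let $J_Ww$ be the unique $x\in W$ with $w-Lx\perp W$. If $W'=W\cap\{c\}^\perp$, then $J_{W'}w=J_Ww$ whenever $\langle c,J_Ww\rangle=0$. Thus $J_W-J_{W'}$ has rank at most one. The subspace parallel to a face is the null space of the rows of $A$ that are active on its relative interior. Passing between the two active sets one row at a time proves the rank bound. □

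## 3. Main results.

### 3.1 The linearization error.

Suppose first that $F(x,\xi)=Lx-\xi$ and $E\xi=\theta$. The true solution is $x(\theta)$, and the SAA solution is $x(Y)$, where $Y$ is the sample mean. Let $\Sigma$ be the covariance of $Y$, so that it includes the factor $1/N$. Define

$$\Delta(y)^2=\operatorname{tr}\big[(J(y)-B)^TH(J(y)-B)\Sigma\big].$$

The reference face is fixed in Theorems 3.1 and 3.2. By conditioning, it may also be computed from an independent pilot sample. It is never assumed to be correct.

**Theorem 3.1** *Let $Y=\theta+Z$, where $Z\sim N(0,\Sigma)$ and $0\prec\Sigma\preceq\sigma^2H$. Put*
$$\rho=\|x(Y)-x(\theta)-BZ\|_H.$$
*The following hold for every $S$, $G_0$ and $\theta$.*

(a) *For every $u\ge1$,*
$$\operatorname{Prob}\{\rho>\Delta(Y)+\sigma u\}\le e^{-u^2/2}.\tag{6}$$
*Moreover, $\Delta(y)\le\sigma\sqrt{k(y)}$ for every $y$.*

(b) *$E\Delta(Y)^2=E\rho^2+Eg(Y,\theta)$. If $S$ is a cone and $\theta=0$, then*
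$$E\Delta(Y)^2=E\rho^2,\qquad E(\Delta(Y)-\rho)^2\le3\sigma(E\rho^2)^{1/2}.$$

The conic case is the limit problem in the asymptotic theory of [14]. There, part (b) shows that $\Delta(Y)$ estimates the linearization error with vanishing relative error in mean square as $E\rho^2/\sigma^2\to\infty$.

Part (a) corrects any confidence region obtained from the linearized problem. If $C$ is a fixed set with $\operatorname{Prob}\{BZ\in C\}\ge1-\alpha$, then

$$x(Y)-C+\{w\mid\|w\|_H\le\Delta(Y)+\sigma u\}$$

contains $x(\theta)$ with probability at least $1-\alpha-e^{-u^2/2}$. In particular, let $q$ be the $1-\alpha/2$ standard normal quantile. The interval

$$\langle a,x(Y)\rangle\pm\Big[q\,(a^TB\Sigma B^Ta)^{1/2}+\|a\|_*\big(\Delta(Y)+\sigma u\big)\Big]\tag{7}$$

covers $\langle a,x(\theta)\rangle$ with at least that probability.

### 3.2 Arbitrary noise and individual components.

The interval (7) pays for every change in the active set, including changes that hardly affect the component of interest. To avoid this cost, we perturb the data in the direction $p=R^{-1}a$.

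Let $Y_1,Y_2$ be the means of two half-samples, and let $\bar Y=(Y_1+Y_2)/2$. For $t\in\mathbb R$, define

$$m(t)=\tfrac12\big\langle a,\;e(Y_1+tp)+e(Y_2+tp)\big\rangle,$$

$$\Gamma(t)=\tfrac12\big\langle e(Y_1+tp)-e(Y_2+tp),\;R(Y_1-Y_2)\big\rangle.$$

By (4), $m$ is nondecreasing and $\Gamma\ge0$. Given a nonempty finite set $\mathcal T\subset(0,\infty)$ and a number $\eta>0$, put

$$\ell^+=\min_{t\in\mathcal T}\Big\{m(t)+\frac{\Gamma(t)+\eta}{t}\Big\},\qquad
\ell^-=\max_{t\in\mathcal T}\Big\{m(-t)-\frac{\Gamma(-t)+\eta}{t}\Big\}.\tag{8}$$

Computing these limits requires solving $4|\mathcal T|$ affine variational inequalities.

**Theorem 3.2** *Let $Y_1,Y_2$ be independent, with mean $\theta$ and covariances at most $2\sigma^2H$. The following hold for every $S$, $G_0$ and $\theta$.*

(a) *For every $u>0$, with probability at least $1-2/u^2$,*
$$\Big\|\frac{x(Y_1)+x(Y_2)}2-x(\theta)-B(\bar Y-\theta)\Big\|_H\le\sqrt{\Gamma(0)}+\sigma u.$$

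(b) *$\operatorname{Prob}\{\ell^-\le\langle a,e(\theta)\rangle\le\ell^+\}\ge1-|\mathcal T|\sigma^2/\eta$.*

(c) *Suppose in addition that $Y_i\sim N(\theta,2\Sigma)$ with $\Sigma\succ0$. Define*
$$\omega_t^2=\sup_{|s|\le t}E\|(J(Y_1+sp)-B)^Ta\|_H^2,\qquad\kappa_t^2=\sup_{|s|\le t}E\Delta(Y_1+sp)^2.$$
*Then*
$$E(\ell^+-\ell^-)\le\min_{t\in\mathcal T}\Big\{2t\omega_t^2+\frac{4\kappa_t^2+2\eta}{t}\Big\}.\tag{9}$$

Suppose that $\omega_t\le\omega$ and $\kappa_t\le\kappa$. Taking $t=(2\kappa^2+\eta)^{1/2}/\omega$ in (9) gives the bound $4\omega(2\kappa^2+\eta)^{1/2}$. Thus the total uncertainty in the derivative is multiplied by the uncertainty in the single row of interest.

To obtain a confidence interval, write

$$\langle a,x(\theta)\rangle=\langle a,x_{G_0}(\theta)\rangle+\langle a,e(\theta)\rangle.\tag{10}$$

The first term is affine in $\theta$ and has an ordinary Student interval. Part (b) covers the second term.

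### 3.3 Nonlinear problems.

We now return to (1). The dimension, the polyhedron, the map $F$, the law of $\xi$ and the unit vector $a$ may all depend on $N$. Coverage along every such sequence is what we mean by uniform validity.

**Assumption 3.1** *There is a constant $M\ge1$, independent of $N$, with the following properties.*

(a) *On the ball $U$ of radius $1/M$ about $x_0$, the map $f_0$ has an $M$-Lipschitz derivative. Also, $\langle w,df_0(x_0)w\rangle\ge|w|^2/M$ for all $w$.*

(b) *For $x\in S\cap U$ and unit vectors $w$, the variable $\langle w,F(x,\xi)\rangle$ has variance at most $M$. Its fourth central moment is at most $M$ times its squared variance.*

**Assumption 3.2** *A pilot, independent of $\xi_1,\dots,\xi_N$, supplies a point $\tilde x\in S$, a matrix $L$ and a face $G_0$. There are sequences $r_N$ and $\gamma_N\to\infty$ such that*
$$\operatorname{Prob}\{|\tilde x-x_0|+\|L-df_0(x_0)\|>r_N\}\to0,\qquad\gamma_N\sqrt N\,r_N^2\to0,\qquad\gamma_N^3/\sqrt N\to0.$$

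Under global versions of the monotonicity and moment bounds, Appendix A constructs such a pilot from $o(N)$ observations whenever $n=o(\sqrt N)$. The number of constraints is unrestricted.

Take $N$ even. Let $Y_1,Y_2$ be the averages of $L\tilde x-F(\tilde x,\xi_i)$ over the two halves of the sample. Compute (8) with

$$\eta=\gamma_N^2/N,\qquad\mathcal T=\{2^j/\sqrt N\mid j\in\mathbb Z,\ 1\le2^j\le\gamma_N^3\}.$$

Let $s_N^2$ be the sample variance of the numbers $\langle B^Ta,F(\tilde x,\xi_i)\rangle$, and define

$$I_N=\langle a,x_{G_0}(\bar Y)\rangle+\Big[\ell^--\frac{qs_N}{\sqrt N},\ \ell^++\frac{qs_N}{\sqrt N}\Big].$$

If the symmetric part of $L$ is not positive definite, set $I_N=\mathbb R$.

For a fixed problem, let $\mathcal G$ be the collection of faces $G$ with $z_0\in G+N_G$. We call the component *differentiable* if the vectors $J_G^Ta$, computed with $L=df_0(x_0)$, have a common value $a_0$ for all $G\in\mathcal G$. Strict complementarity is the special case in which $\mathcal G$ has one element.

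**Theorem 3.3** *Suppose that Assumptions 3.1 and 3.2 hold.*

(a) *$\liminf_{N\to\infty}\operatorname{Prob}\{\langle a,x_0\rangle\in I_N\}\ge1-\alpha$.*

(b) *If the problem is fixed, the length of $I_N$ is $O_p(\gamma_N/\sqrt N)$.*

(c) *Suppose that the problem is fixed, the component is differentiable, and the covariance of $F(x,\xi)$ is continuous at $x_0$ with value $\Sigma_0$. Choose $G_0$ so that $\Pi_S(\tilde z)\in\operatorname{ri}G_0$, where $\tilde z$ is a consistent pilot estimate of $z_0$. Then*
$$\sqrt N\,\operatorname{length}(I_N)\to2q\,(a_0^T\Sigma_0a_0)^{1/2}\quad\text{in probability}.$$
*If this limit is positive, the coverage probability converges to $1-\alpha$.*

The sequence $\gamma_N$ may diverge arbitrarily slowly. The limit in (c) is the length of the delta-method interval that uses the true gradient.

## 4. A Gaussian inequality.

Theorem 3.1 rests on the following result. It resembles the usual concentration bound for the norm of a Gaussian vector, but the centering is random.

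**Theorem 4.1** *Let $h:\mathbb R^n\to\mathbb R^n$ satisfy $h(0)=0$ and*
$$|h(z)-h(z')|^2\le\langle h(z)-h(z'),z-z'\rangle\quad\text{for all }z,z'.\tag{11}$$
*Let $X\sim N(0,\Omega)$ with $0\prec\Omega\preceq I$. Then, for every $u\ge1$,*
$$\operatorname{Prob}\Big\{|h(X)|>\sqrt{\operatorname{tr}[\Omega\,dh(X)]}+u\Big\}\le e^{-u^2/2}.$$

**Proof.** By (11), $h$ is $1$-Lipschitz, and hence differentiable almost everywhere. At a point of differentiability, $Q=dh(z)$ satisfies

$$|Qw|^2\le\langle Qw,w\rangle\quad\text{for all }w.\tag{12}$$

In particular, $\tau:=\operatorname{tr}(\Omega Q)\ge0$.

On the open set $O=\{z\mid|h(z)|>u\}$, define

$$r=|h(z)|,\qquad\nu=h(z)/r,\qquad T(z)=z-u\Omega\nu.$$

For two points $z,z'\in O$, we have
$$|z-z'|^2\ge|r\nu-r'\nu'|^2=(r-r')^2+rr'|\nu-\nu'|^2.$$
Thus $u|\nu-\nu'|<|z-z'|$ when $z\ne z'$, so $T$ is Lipschitz and injective on $O$. Let $\varphi$ be the density of $X$. The area formula for Lipschitz maps [6, Section 3.3] gives

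$$\int_O\varphi(T(z))\,|\det dT(z)|\,dz=\int_{T(O)}\varphi\le1.\tag{13}$$

We bound the integrand from below. Put $\beta=\nu^T(I-\Omega)\nu\in[0,1]$. Inequality (11) with $z'=0$ gives $\langle z,\nu\rangle\ge r$. Therefore

$$\frac{\varphi(T(z))}{\varphi(z)}=\exp\Big(u\langle z,\nu\rangle-\frac{u^2}2\nu^T\Omega\nu\Big)\ge\exp\Big(ur-\frac{u^2}2+\frac{u^2\beta}2\Big).\tag{14}$$

Next put $s=u/r\in(0,1)$, so that $dT=I-s\Omega(I-\nu\nu^T)Q$. The matrix $I-sQ\Omega$ is invertible because $\|sQ\Omega\|<1$. Sylvester's identity and the rank-one determinant formula give

$$\det dT=\det(I-sQ\Omega)\,\big(1+s\langle\nu,w\rangle\big),\qquad w=(I-sQ\Omega)^{-1}Q\Omega\nu.$$

Since $w=Q\Omega(\nu+sw)$, inequality (12) yields
$$\langle w,\Omega\nu\rangle\ge w^T(I-s\Omega)w\ge w^T(I-\Omega)w.$$
Completing the square, we obtain
$$\langle\nu,w\rangle\ge w^T(I-\Omega)w+w^T(I-\Omega)\nu\ge-\beta/4.$$
Consequently $1+s\langle\nu,w\rangle\ge1-\beta/4\ge e^{-\beta/2}$.

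The matrix $Q\Omega$ is similar to $Q_1=\Omega^{1/2}Q\Omega^{1/2}$, which also satisfies (12). Hence $\|2Q_1-I\|\le1$, and each eigenvalue $\mu$ of $Q_1$ has real part in $[0,1]$. For such $\mu$,
$$|1-s\mu|\ge1-s\operatorname{Re}\mu\ge(1-s)^{\operatorname{Re}\mu}.$$
Multiplying over the eigenvalues gives

$$|\det dT|\ge(1-s)^\tau e^{-\beta/2}.\tag{15}$$

Now consider the set on which $r>\sqrt\tau+u$, which is contained in $O$. There $\tau<(r-u)^2$, and
$$(1-s)^\tau=\Big(1+\frac u{r-u}\Big)^{-\tau}\ge e^{-u(r-u)}.$$
Since $u\ge1$, inequalities (14) and (15) show that the integrand in (13) is at least $e^{u^2/2}\varphi(z)$ on this set. The theorem follows. □

**Proof of Theorem 3.1.** (a) Note that $x(Y)-x(\theta)-BZ=e(Y)-e(\theta)$. Define

$$X=\sigma^{-1}H^{-1/2}Z,\qquad h(z)=\sigma^{-1}H^{1/2}R^T\big[e(\theta+\sigma H^{1/2}z)-e(\theta)\big].$$

The covariance $\Omega$ of $X$ satisfies $0\prec\Omega\preceq I$. Since $RHR^T=H$, we have $|h(X)|=\rho/\sigma$, and (4) implies (11).

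Write $D=J(Y)-B$. Almost surely $dh(X)=H^{1/2}R^TDH^{1/2}$. By (5), the symmetric part of $R^TD$ is $D^THD$. Thus

$$\sigma^2\operatorname{tr}[\Omega\,dh(X)]=\operatorname{tr}(R^TD\Sigma)=\Delta(Y)^2,\tag{16}$$

and Theorem 4.1 gives (6).

For any $y$, let $D=J(y)-B$. Lemma 2.1 gives $\|Dw\|_H\le\|w\|_*$, so $H^{1/2}DH^{1/2}$ has operator norm at most one and rank at most $k(y)$. Hence
$$\Delta(y)^2\le\sigma^2\operatorname{tr}(D^THDH)\le\sigma^2k(y).$$

(b) Gaussian integration by parts and (16) give
$$E\langle e(Y)-e(\theta),RZ\rangle=E\Delta(Y)^2.$$
The first assertion now follows from (4).

If $S$ is a cone and $\theta=0$, then $x(0)=v(0)=0$ and $g(Y,0)=\langle x(Y),v(Y)\rangle=0$. Integrating (6) gives
$$E(\rho-\Delta(Y))_+^2\le(1+2e^{-1/2})\sigma^2\le\tfrac94\sigma^2.$$
Using $E\Delta(Y)^2=E\rho^2$ and the Cauchy–Schwarz inequality, we conclude that
$$E(\Delta(Y)-\rho)^2=2E[\rho(\rho-\Delta(Y))]\le3\sigma(E\rho^2)^{1/2}.\qquad\square$$

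## 5. Methodology.

### 5.1 The two half-samples.

Each half-sample is used to estimate an inner product that involves the other.

**Proof of Theorem 3.2.** Fix $t\in\mathbb R$, and put $Z_i=Y_i-\theta$ and $w_i=e(Y_i+tp)-e(\theta)$. Since $Rp=a$, identity (4) gives

$$\|w_i\|_H^2\le\langle w_i,RZ_i\rangle+t\langle a,w_i\rangle,\qquad i=1,2.\tag{17}$$

By the definition of $\Gamma$,

$$\langle w_1,RZ_1\rangle+\langle w_2,RZ_2\rangle=2\Gamma(t)+\langle w_1,RZ_2\rangle+\langle w_2,RZ_1\rangle.\tag{18}$$

Let $\zeta_1=\langle w_1,RZ_2\rangle/\|w_1\|_H$, with $\zeta_1=0$ if $w_1=0$, and define $\zeta_2$ symmetrically. The vector $w_1$ is independent of $Z_2$, and $RHR^T=H$. Therefore $E\zeta_1^2\le2\sigma^2$, and likewise for $\zeta_2$.

Define nonnegative variables $\zeta$ and $\lambda$ by
$$\zeta^2=\frac{\zeta_1^2+\zeta_2^2}2,\qquad\lambda^2=\frac{\|w_1\|_H^2+\|w_2\|_H^2}2.$$
Then $E\zeta^2\le2\sigma^2$. Averaging (17), and using (18) and the Cauchy–Schwarz inequality, gives

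$$\lambda^2\le\Gamma(t)+\zeta\lambda+t\big(m(t)-\langle a,e(\theta)\rangle\big).\tag{19}$$

(a) At $t=0$, (19) implies $\lambda\le\sqrt{\Gamma(0)}+\zeta$. The norm in the statement equals $\|(w_1+w_2)/2\|_H$, which is at most $\lambda$. Markov's inequality for $\zeta^2$ completes the proof.

(b) Since $\zeta\lambda-\lambda^2\le\zeta^2/4$, inequality (19) gives
$$t\big(\langle a,e(\theta)\rangle-m(t)\big)\le\Gamma(t)+\zeta^2/4.$$
For each fixed $t$, $\operatorname{Prob}\{\zeta^2/4>\eta\}\le\sigma^2/(2\eta)$. Take a union bound over the $2|\mathcal T|$ values $\pm t$, $t\in\mathcal T$, and divide by $t$.

(c) For each $t\in\mathcal T$,

$$\ell^+-\ell^-\le m(t)-m(-t)+\frac{\Gamma(t)+\Gamma(-t)+2\eta}{t}.\tag{20}$$

Integration along lines and the second identity in (5) give

$$m(t)-m(-t)=\frac12\sum_{i=1}^2\int_{-t}^t\big\|(J(Y_i+sp)-B)^Ta\big\|_H^2\,ds.\tag{21}$$

Independence, Gaussian integration by parts and the first identity in (5) give
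$$E\Gamma(s)=E\langle e(Y_1+sp),RZ_1\rangle=2E\Delta(Y_1+sp)^2.$$
Taking expectations in (20) proves (9). □

### 5.2 Reduction to an affine problem.

**Proof of Theorem 3.3.** Condition on the pilot, and restrict attention to the event that its error is at most $r_N$. This event has probability tending to one. For large $N$, on this event, $\tilde x\in U$ and $H\succeq I/(2M)$.

The vectors $Y_1,Y_2$ are conditionally independent, with mean
$$\theta=L\tilde x-f_0(\tilde x).$$
They satisfy the covariance condition of Theorem 3.2 with $\sigma^2=2M^2/N$. Put $\theta^*=Lx_0-f_0(x_0)$. Equation (1) says that $x(\theta^*)=x_0$. Taylor's formula and the Lipschitz bound for $x(\cdot)$ give

$$|\theta-\theta^*|\le(1+M/2)r_N^2,\qquad|x(\theta)-x_0|\le2M(1+M/2)r_N^2.\tag{22}$$

(a) Apply Theorem 3.2(b) with $\eta/2$ in place of $\eta$. The probability of failure is at most
$$4M^2(1+3\log_2\gamma_N)/\gamma_N^2\to0.$$
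Restoring $\eta$ moves each limit in (8) outward by at least
$$\frac{\eta}{2\max\mathcal T}\ge\frac1{2\gamma_N\sqrt N}.$$
For large $N$, this exceeds the second bound in (22). Hence, with probability tending to one,

$$\langle a,x_0-x_{G_0}(\theta)\rangle=\langle a,e(\theta)\rangle+\langle a,x_0-x(\theta)\rangle\in[\ell^-,\ell^+].\tag{23}$$

On the other hand,

$$\langle a,x_{G_0}(\bar Y)-x_{G_0}(\theta)\rangle=-\langle B^Ta,f_N(\tilde x)-f_0(\tilde x)\rangle.\tag{24}$$

If the conditional variance of the summands is zero, (24) vanishes almost surely. Otherwise their kurtosis is at most $M$. The Berry–Esseen theorem, together with Chebyshev's inequality for the sample variance, then shows that (24), multiplied by $\sqrt N/s_N$, is asymptotically standard normal. The convergence is uniform over the pilots under consideration. Combining this with (23) proves (a).

(b) Lemma 2.1 gives
$$m(t)-m(-t)\le2t\|a\|_*^2,\qquad\Gamma(t)\le\tfrac12\|Y_1-Y_2\|_*^2.$$
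For a fixed problem, the last bound is $O_p(1/N)$. Apply (20) with $t$ within a factor of two of $\gamma_N/\sqrt N$. Since $s_N=O_p(1)$, part (b) follows.

(c) The finitely many closed cells $G+N_G$ with $G\notin\mathcal G$ are at positive distance from $z_0$. Because $\tilde z\in G_0+N_{G_0}$, we have $G_0\in\mathcal G$ with probability tending to one.

Let $t=\max\mathcal T$. Then $t\to0$, so the points $Y_i+sp$ with $|s|\le t$ are uniformly within $o_p(1)$ of $\theta^*$. The map $y\mapsto x(y)+v(y)$ has a bounded Lipschitz constant and sends $\theta^*$ to $z_0$. It maps $C_G$ into $G+N_G$. Thus, with probability tending to one, all these points lie in sets $C_G$ with $G\in\mathcal G$.

The matrices $J_G$ depend smoothly on $L$. Differentiability of the component therefore gives
$$|(J_G-B)^Ta|=O(r_N)\quad\text{for }G\in\mathcal G,\qquad B^Ta\to a_0.$$
By (20), (21) and the bound on $\Gamma$ above,
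$$\sqrt N(\ell^+-\ell^-)=O_p\big(\gamma_N^3r_N^2+1/\gamma_N\big)=o_p(1).$$
The fourth-moment bound and continuity of the covariance give $s_N^2\to a_0^T\Sigma_0a_0$ in probability. This proves the assertion about length.

Finally, (23) shows that both $\ell^-$ and $\ell^+$ equal $\langle a,x_0-x_{G_0}(\theta)\rangle+o_p(N^{-1/2})$. The endpoints of $I_N$ are consequently
$$\langle a,x_0\rangle-\langle B^Ta,f_N(\tilde x)-f_0(\tilde x)\rangle\pm qs_N/\sqrt N+o_p(N^{-1/2}).$$
When $a_0^T\Sigma_0a_0>0$, the normal limit in part (a) gives exact asymptotic coverage. □

## 6. Application to complementarity problems.

### 6.1 The formulas.

Let $S=\mathbb R_+^j\times\mathbb R^{n-j}$. Let $\mathcal I(y)$ consist of the indices $i\le j$ with $x_i(y)>0$, together with all $i>j$. Then $J(y)$ is the inverse of the principal submatrix of $L$ indexed by $\mathcal I(y)$, padded with zeros.

If $\mathcal I_0$ is the corresponding index set for an independent pilot solution, Theorem 3.1 states that

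$$\operatorname{Prob}\Big\{\|x(Y)-x(\theta)-BZ\|_H>\sigma\big(\sqrt{|\mathcal I(Y)\triangle\mathcal I_0|}+u\big)\Big\}\le e^{-u^2/2}.$$

Thus comparing two supports is enough to bound the error of the normal approximation.

### 6.2 Two examples.

Both examples have Gaussian noise, with $L=I$ and $\Sigma=\sigma^2I$.

**Example 6.1** Take $S$ as above and $a=n^{-1/2}(1,\dots,1)$. At $\theta=0$, the estimator $\langle a,x(Y)\rangle$ has bias $\sigma j/\sqrt{2\pi n}$ and variance at most $\sigma^2$. The uncorrected delta-method interval has half-length at most $q\sigma$. Its coverage therefore tends to zero if $j/\sqrt n\to\infty$.

For every $\theta$ and every reference face, $\omega_t^2\le j/n$ and $\kappa_t^2\le\sigma^2j$. With $\mathcal T=\{\sigma\sqrt n\}$, inequality (9) gives
$$E(\ell^+-\ell^-)\le\frac{\sigma(6j+2\eta/\sigma^2)}{\sqrt n}.$$
For fixed $\eta/\sigma^2$, the correction has the order of the actual bias. It is negligible when $j=o(\sqrt n)$, although the number of degenerate constraints may diverge.

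No method can remove a term of nearly this order. Cai and Low [4, Theorem 1] proved that the minimax mean squared error for estimating $j^{-1}\sum_{i\le j}|\theta_i|$ in standard Gaussian noise has order $1/\log j$. Since $x_i(\theta)=(\theta_i+|\theta_i|)/2$ for $i\le j$, every estimator of $\langle a,x(\theta)\rangle$ has worst-case root mean squared error at least $c\sigma j/\sqrt{n\log j}$ for large $j$, where $c>0$ is an absolute constant.

**Example 6.2** Let $S=\{x\mid x_1\le\dots\le x_n\}$ and $\theta=0$. Written in terms of increments, this is a complementarity problem with $n-1$ degenerate indices. The expected number of constant pieces of $x(Y)$ is its statistical dimension, $\sum_{i\le n}1/i$ [1]; see also [2, Section 3.2].

Choose $G_0$ from an independent replication. A constraint can differ in status only if one of the two solutions jumps there. Hence $Ek(Y)\le2\log n$, and for fixed $u$ the correction in (7) is of order $\sigma|a|\sqrt{\log n}$. A correction based on the number of degenerate constraints would be of order $\sigma|a|\sqrt n$.

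## Appendix A. A pilot estimate.

The following is a standard stochastic approximation argument; compare [17].

**Lemma A.1** *Suppose that Assumption 3.1 holds, that $n=o(\sqrt N)$, and that:*

(i) *$f_0$ is strongly monotone on $S$ with modulus $1/M$;*

(ii) *$F(\cdot,\xi)$ is continuously differentiable near $S$, with $E\,d_xF(x,\xi)=df_0(x)$ and $E\|d_xF(x,\xi)\|^2\le M$ on $S$;*

(iii) *a point of $S$ within distance $M\sqrt n$ of $x_0$ is known.*

*Then Assumption 3.2 can be met using $o(N)$ observations. For a fixed problem, the same observations give a consistent estimate $\tilde z$ of $z_0$.*

**Proof.** Start from the point in (iii) at index $i_0=\lceil4M^3\rceil$, and make $N_0$ steps of
$$x^{i+1}=\Pi_S\big(x^i-(2M/i)F(x^i,\xi^i)\big),$$
using a fresh observation at each step. Call the last iterate $\tilde x$.

For $x\in S$, condition (ii) and Assumption 3.1(b) give
$$E|F(x,\xi)-f_0(x_0)|^2\le2M|x-x_0|^2+2Mn.$$
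Also, $x_0=\Pi_S(x_0-sf_0(x_0))$ for all $s>0$. By nonexpansiveness of $\Pi_S$ and condition (i), the errors $\epsilon_i=E|x^i-x_0|^2$ satisfy
$$\epsilon_{i+1}\le\Big(1-\frac4i+\frac{8M^3}{i^2}\Big)\epsilon_i+\frac{8M^3n}{i^2}\le\Big(1-\frac2i\Big)\epsilon_i+\frac{8M^3n}{i^2}.$$
Induction gives $\epsilon_i\le Cn/i$, with $C=\max\{8M^3,i_0M^2\}$.

Let $L$ and $\tilde f$ be the averages of $d_xF(\tilde x,\xi)$ and $F(\tilde x,\xi)$ over $N_0$ further observations. Bounding the operator norm by the Frobenius norm gives $E\|L-df_0(\tilde x)\|^2\le Mn/N_0$. By Assumption 3.1(a), the total pilot error is therefore $O_p(\sqrt{n/N_0})$, with constants depending only on $M$.

Put $\delta=n/\sqrt N$, so that $N^{-1/2}\le\delta\to0$. The choices
$$N_0=\lceil\delta^{1/4}N\rceil,\qquad\gamma_N=\delta^{-1/4},\qquad r_N^2=\delta^{1/2}/\sqrt N$$
satisfy Assumption 3.2, and $N_0=o(N)$. For a fixed problem, $\tilde z=\tilde x-\tilde f$ converges in probability to $z_0$. Take $G_0$ to be the face containing $\Pi_S(\tilde z)$ in its relative interior. □
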